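# The Worst-Case Error Rate of Refusing to Guess: a Sharp Analysis of Conjugate Conformal Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

The inductive conjugate predictor refuses its least confident predictions until (errors + 1)/(predictions + 1) ≤ ε on $n$ calibration points. We determine how far the error rate of the remaining, *decisive*, predictions can exceed ε, assuming only i.i.d. data. For the training conditional error rate we find the exact worst-case tail at every $n$. This removes both the $\log n$ and the ratio of acceptance rates from the earlier bound. For the unconditional error rate $\bar R$ at acceptance rate $\bar c$, we prove
$$\sqrt{\bar R(1-\epsilon)}-\sqrt{\epsilon(1-\bar R)}\le\sqrt{\frac{\kappa}{(n+1)\bar c}},\qquad \kappa=0.2945\ldots$$
The constant comes from Shepp's optimal stopping problem and is the best possible for every ε. We also find the asymptotic worst case at each acceptance rate.

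## 1 INTRODUCTION

**Motivation.** A classifier can lower its error rate by refusing hard objects. Anonymous (2016) proposed the inductive conjugate predictor (ICP), which refuses as little as an empirical error constraint allows. Because ICP searches over thresholds, it favors those at which the calibration set was lucky. The true error rate need not be monotone in the threshold, so standard conformal arguments do not control this bias. We compute its worst case.

**Applications.** Nearly the same rule is now used to decide when a language model should answer (Wang et al., 2026a), and our unconditional bound covers it for continuous scores. Our method also gives the exact confidence level of a Clopper–Pearson scan over all thresholds.

**Organization & Contributions.** Section 2 reviews earlier work. Section 3 contains three results.

- Theorem 3.1 bounds the unconditional error for every $n$, with no remainder term.
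- Theorem 3.4, our main result, gives the exact worst-case tail of the training conditional error and bounds its expected overshoot of every level above ε.
- Theorem 3.7 identifies the asymptotic worst case at each acceptance rate and shows that κ is optimal in both theorems.

Section 4 evaluates the bounds and Section 5 discusses their scope.

## 2 PROBLEM DESCRIPTION & BACKGROUND

We first fix the model and describe the known guarantees. Subsection 2.3 recalls the stopping problem that supplies our constant.

### 2.1 Classification with Refuse Option

A classifier is fitted on a core training set $\Sigma_{trn}$, which we hold fixed. It is then calibrated on i.i.d. pairs $Z_i=(X_i,Y_i)$, $i\le n$, with labels in a finite set of size at least two. For an independent pair $(X,Y)$ with the same law, it sees $X$ and outputs a label $\hat Y$ or the refusal $\varnothing$. We study
$$\bar c=P(\hat Y\ne\varnothing),\qquad \bar R=P(\hat Y\ne Y\mid \hat Y\ne\varnothing),$$
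and their training conditional versions
$$c^*=P(\hat Y\ne\varnothing\mid Z_1^n),\qquad R^*=P(\hat Y\ne Y\mid \hat Y\ne\varnothing,\ Z_1^n).$$
We put $R^*=0$ when $c^*=0$. The target is $\epsilon\in(0,1)$, and $\sigma=\sqrt{\epsilon(1-\epsilon)}$.

### 2.2 Controlling the Probability of Error

**Training conditional error.** The main theorem of Anonymous (2016), Theorem 3.2 there, states that with probability at least $1-\delta_1-\delta_2$,
$$R^*\le \frac{e_{\epsilon+\Delta_1}}{c_{\epsilon-\Delta_2}},\qquad \Delta_1,\Delta_2=O\Big(\sqrt{\log n/n}\Big).\tag{1}$$
Here $e_x$ and $c_x$ are the probabilities of a wrong and of a decisive prediction at the smallest threshold whose true error rate is at most $x$. When that constraint is active, (1) equals $\epsilon+\Delta_1$ times a ratio of acceptance rates, and this ratio need not tend to one.

Later methods certify thresholds through multiple testing over finitely many candidates (Geifman and El-Yaniv, 2017; Angelopoulos et al., 2025). For conformal prediction sets the worst-case conditional law is known exactly (Vovk, 2012). We know of no earlier counterpart for decisive predictions.

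**Unconditional error.** Anonymous (2016) also claims that $\bar R\le\epsilon$. Wang et al. (2026a) claim the same for their linear expectation constraint (LEC) rule. The claim is false: if errors are independent of the object and have probability $r\in(\epsilon,1)$, every rule that sometimes predicts has $\bar R=r$. Wang et al. (2026b) give further counterexamples and an impossibility theorem, and they design a different rule that starts from a separately certified threshold.

The closest positive results concern the excess $\bar c(\bar R-\epsilon)$ of similar rules. Angelopoulos (2026) bounds it by a leave-one-out stability coefficient, which depends on the unknown distribution. The theorem of Aldirawi et al. (2026) gives order $\sqrt{\log m/n}$ on a grid of $m$ thresholds. Our bound needs neither a stability coefficient nor a grid.

### 2.3 Shepp's Stopping Problem

Let ζ be standard normal, with density φ and distribution function Φ. Put
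$$\psi(z)=\frac{\Phi(z)}{\varphi(z)}=\int_0^\infty e^{zy-y^2/2}dy,\qquad Q(z)=1-z^2-\frac z{\psi(z)}.$$
Then $\psi'=1+z\psi$ and $(z/\psi)'=Q/\psi$. The function $\Phi Q=(1-z^2)\Phi-z\varphi$ vanishes at $-\infty$ and has derivative $-2z\Phi$. So $Q$ has one zero, $b=0.8399\ldots$, and is positive before it and negative after it. Also $\Phi(z)(2-Q(z))=\mathbb E(z-\zeta)_+^2\ge0$. With $\kappa=1-b^2$, these facts give
$$0\le Q\le2\ \text{ on }(-\infty,b],\qquad \kappa\psi(z)\ge z\ \text{ for all }z,\qquad \kappa\psi(b)=b.\tag{2}$$
Let $v_0(x)=\kappa\psi(x)$ for $x\le b$, and $v_0(x)=x$ for $x\ge b$.

**Theorem 2.1.** *(Shepp, 1969) Let $(x_s)_{s\ge1}$ be a Brownian motion in some filtration, with $x_1$ integrable. Every stopping time $T\ge1$ satisfies*
$$\mathbb E\big[(x_T)_+/T\big]\le\mathbb E\,v_0(x_1),$$
*where the reward is zero if $T=\infty$. Equality holds for the almost surely finite time $T=\inf\{s\ge1:x_s\ge b\sqrt s\}$.*

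*Proof.* We recall the argument in the form we need. By (2),
$$H(x,s)=\kappa\int_0^\infty e^{xy-y^2s/2}dy=\kappa\psi(x/\sqrt s)/\sqrt s\ \ge\ x_+/s.$$
Let $a=\max\{1,(x_1)_+^2/b^2\}$. The nonnegative martingale $aH(x_s,s+a-1)$ starts at $v_0(x_1)$. It dominates the reward because $as\ge s+a-1$. This proves the inequality.

The stated time is finite by the law of the iterated logarithm. It equals 1 if $x_1\ge b$. Otherwise the martingale is bounded by $b$ up to $T$ and equals the reward at $T$. □

## 3 INDUCTIVE CONJUGATE PREDICTION

Subsection 3.1 reduces ICP to two counting processes. Subsections 3.2 and 3.3 treat the unconditional and the training conditional error. Subsection 3.4 proves sharpness.

### 3.1 Conjugate Scores

Let $\alpha^y\in\mathbb R$ be the non-conformity score of $(x,y)$, and let $\beta^y=\min_{y'\ne y}\alpha^{y'}$ be its conjugate score. We follow Algorithm 2 of Anonymous (2016). At threshold α, it predicts when $\{y:\alpha^y\le\max(\beta^y,\alpha)\}$ is a singleton.

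Let $S(x)$ be the second smallest non-conformity score, or $-\infty$ if the smallest is tied. The prediction is then the most conforming label, and it is decisive exactly when $S(x)>\alpha$. Let $L$ indicate that the most conforming label is wrong, with ties broken in a fixed way.

Only the law $\mathcal D$ of $(S,L)$ matters. Every law with real $S$ occurs with two labels: take $\alpha^0=x-1$, $\alpha^1=x$ and $Y=L$.

For $\alpha\in[-\infty,\infty]$, define
$$E(\alpha)=\#\{i:S_i>\alpha,\ L_i=1\},\qquad K(\alpha)=\#\{i:S_i>\alpha,\ L_i=0\},$$
$$e(\alpha)=P(S>\alpha,\ L=1),\qquad g(\alpha)=P(S>\alpha,\ L=0).$$
These functions are nonincreasing and right-continuous. Put $c=e+g$ and $R=e/c$. Call α *feasible* if
$$\frac{E(\alpha)+1}{E(\alpha)+K(\alpha)+1}\le\epsilon,\quad\text{equivalently}\quad\sum_{i:S_i>\alpha}(L_i-\epsilon)\le-(1-\epsilon).\tag{3}$$

**Algorithm 1** Inductive Conjugate Prediction (Anonymous, 2016)

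1. *Calibrate:* let $\alpha^*$ be the smallest feasible threshold, or $\infty$ if there is none.
2. *Predict:* output the most conforming label if $S(X)>\alpha^*$, and $\varnothing$ otherwise.

A star denotes evaluation at $\alpha^*$. Thus $\bar c=\mathbb Ec^*$ and $\bar c\bar R=\mathbb Ee^*$.

### 3.2 Controlling Unconditional Error Probability

The following theorem replaces the claim $\bar R\le\epsilon$.

**Theorem 3.1.** *For every $n$, ε and $\mathcal D$ with $N=(n+1)\bar c>0$,*
$$\sqrt{\bar R(1-\epsilon)}-\sqrt{\epsilon(1-\bar R)}\le\sqrt{\kappa/N}.\tag{4}$$
*In particular,*
$$\bar R\le\epsilon+2\sigma\sqrt{\kappa/N}+\kappa/N.\tag{5}$$

*Proof.* Apply Proposition 3.2 below to $\alpha^*$. Either (3) holds at $\alpha^*$ or $e^*=g^*=0$. Hence, for every $\theta>1$,
$$\mathbb E\big((1-\epsilon)e^*-\theta\epsilon g^*\big)_+\le\frac{\kappa\theta}{(n+1)(\theta-1)}.\tag{6}$$
Write the left side of (4) as $d=u_1-u_0$. If $d\le0$, then $\bar R\le\epsilon$ and we are done. Otherwise, dropping the positive part in (6) gives
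$$(u_1^2-\theta u_0^2)(1-1/\theta)\le\kappa/N.$$
Take $\theta=u_1/u_0$, or let $\theta\to\infty$ if $u_0=0$. The left side becomes $d^2$, which proves (4).

Finally, $\arcsin\sqrt{\bar R}=\arcsin\sqrt\epsilon+\arcsin d$. Therefore $\bar R=\epsilon+2\sigma d\sqrt{1-d^2}+(1-2\epsilon)d^2$, and (5) follows. □

**Remark** To ensure $\bar R\le\epsilon$ whenever $\bar c\ge c_0$, run ICP at the level $\epsilon'$ given by
$$\arcsin\sqrt{\epsilon'}=\arcsin\sqrt\epsilon-\arcsin\sqrt{\kappa/((n+1)c_0)}.$$
This is possible as soon as $(n+1)c_0\epsilon>\kappa$.

Let $\mathcal F_\alpha$ be generated by all the $L_i$ and by the events $\{S_i>\alpha'\}$ with $\alpha'\le\alpha$. Then $\alpha^*$ is a stopping time. Viewing a threshold search this way is familiar from Storey et al. (2004), and integrating a family of martingales is the method of mixtures (Robbins, 1970). We choose the family so that its integral is homogeneous in $(e,g)$, which avoids any loss from comparing the counts with their means.

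**Proposition 3.2.** *Evaluate $E,K,e,g$ at any stopping time of $(\mathcal F_\alpha)$, and put $\mu=(E+1)/(E+K+1)$. For every $\theta>1$,*
$$\mathbb E\big((1-\mu)e-\theta\mu g\big)_+\le\frac{\kappa\theta}{(n+1)(\theta-1)}.$$

*Proof.* For $y>0$, let
$$M_\alpha(y)=\mathbf 1\{\theta y<e(\alpha)\}\Big(1-\frac{\theta y}{e(\alpha)}\Big)^{E(\alpha)}\Big(1+\frac y{g(\alpha)}\Big)^{K(\alpha)}.$$
Almost surely $K=0$ wherever $g=0$, and there we read the last factor as 1. The process is nonnegative and right-continuous.

Fix $\alpha<\alpha'$. Given $\mathcal F_\alpha$, the points accepted at α remain accepted at $\alpha'$ independently. A wrong one remains with probability $e(\alpha')/e(\alpha)$, and a correct one with probability $g(\alpha')/g(\alpha)$.

If $\theta y\ge e(\alpha')$, then $M_{\alpha'}(y)=0$. Otherwise each such wrong point contributes to $M_{\alpha'}(y)$ a factor of conditional mean $1-\theta y/e(\alpha)$. Each correct point contributes a factor of mean $1+y/g(\alpha)$, or 1 if $g(\alpha')=0$. Thus $M(y)$ is a supermartingale.

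Its initial value is zero for $y\ge1/\theta$. For smaller $y$, independence bounds its initial mean by $(1-\theta y+y)^n$. Optional stopping and Tonelli's theorem give, at the stopping time,
$$\mathbb E\int_0^\infty M(y)\,dy\le\frac1{(n+1)(\theta-1)}.\tag{7}$$

If $e,g>0$, put $D=e/\theta+g$ and $p=e/(\theta D)$, and substitute $q=p-y/D$. Proposition 3.3 below gives
$$\kappa\int_0^\infty M(y)\,dy=\kappa D\int_0^p\Big(\frac qp\Big)^E\Big(\frac{1-q}{1-p}\Big)^Kdq\ \ge\ D(p-\mu)=\frac{(1-\mu)e}\theta-\mu g.$$
If $e=0$, the last expression is nonpositive. If $g=0$, then $\mu=1$ and it is zero. Taking positive parts and using (7) completes the proof. □

The next proposition shows that the Gaussian inequality $z\le\kappa\psi(z)$ holds for the beta integral with no loss. McKay (1989) compared binomial tails with ψ in a related way. Christensen and Fischer (2019) used Shepp's function to bound the value of a random walk stopping problem.

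**Proposition 3.3.** *For all integers $E,K\ge0$ and all $p\in(0,1)$,*
$$p-\frac{E+1}{E+K+1}\le\kappa\int_0^p\Big(\frac qp\Big)^E\Big(\frac{1-q}{1-p}\Big)^Kdq.$$

*Proof.* The case $K=0$ is trivial. Otherwise let $m=E+K+1$ and $\mu=(E+1)/m\in(0,1)$. Define the following functions of $p$:
$$f=p^E(1-p)^K,\quad w=\sqrt{\frac{p(1-p)}m},\quad z=\frac{p-\mu}w,\quad k=\frac{w'}w=\frac{1-2p}{2p(1-p)}.$$
Then
$$z'=\frac1w-kz,\qquad\frac{f'}f=-\frac zw-\frac1p,\qquad k\le\frac1{2p}.$$
Since $z/\sqrt m=(1-\mu)\sqrt{p/(1-p)}-\mu\sqrt{(1-p)/p}$, the function $z$ increases from $-\infty$ to $\infty$.

Let $J=w\,v_0(z)$. By (2), $J$ is continuous and $J\ge wz=p-\mu$. We claim that $(fJ)'\le\kappa f$.

Where $z<b$, we have $J=\kappa w\psi(z)$, so
$$J'=kJ+\kappa w\big(1+z\psi(z)\big)\Big(\frac1w-kz\Big)=\kappa+\frac zwJ+kQ(z)J.$$
Hence $(fJ)'/f=\kappa+(kQ(z)-1/p)J$. This is at most κ, because $0\le Q(z)\le2$ and $k\le1/(2p)$.

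Where $z>b$, we have $J=p-\mu>0$, so $(fJ)'/f\le1-z^2\le\kappa$.

Finally, $fJ\to0$ as $p\downarrow0$, because $w\to0$ and $\psi(z)\to0$. Integrating gives $f(p)J(p)\le\kappa\int_0^pf$, and the result follows. □

**Remark** Inequality (6), and hence Theorem 3.1, holds for every stopping time that is feasible or infinite. This includes ICP restricted to a finite grid. For atomless scores it also includes LEC, which requires the sum in (3) to be at most $-1$. That remains true when LEC places its threshold at the last accepted calibration score, since removing that point raises the sum by at most ε.

**Remark** Exchangeability alone is not enough. The following example is in the spirit of the permutation examples of Wang et al. (2026b). Let $\epsilon=1/m$. List $n+1$ points by decreasing score, in blocks of $m-1$ correct points followed by one error, and permute them at random.

Condition (3) reads $K\ge(m-1)(E+1)$. If the test point is an error, then $-\infty$ is feasible. If it is correct, no threshold that accepts it is feasible. Thus $\bar R=1$ and $\bar c=\epsilon$ for arbitrarily large $n$.

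### 3.3 Controlling Training Conditional Error Probability

We now turn to the distribution of $R^*$, which is the subject of (1).

**More Notation & Observations:**

i. A *profile* is a function $\rho:(0,1]\to[0,1]$ such that $t\rho(t)$ and $t(1-\rho(t))$ are nondecreasing. It defines a law $\mathcal D_\rho$ with $S=-U$, where $U$ is uniform on $(0,1)$ and $P(L=1,U<t)=t\rho(t)$. Under this law, the threshold $-t$ has acceptance rate $t$ and error rate $\rho(t)$.

ii. Let $V_1,\ldots,V_n$ be i.i.d. uniform on $(0,1)$. Every $\mathcal D$ can be realized so that, for all α,
$$E(\alpha)=\#\{i:V_i<e(\alpha)\},\qquad K(\alpha)=\#\{i:V_i>1-g(\alpha)\}.\tag{8}$$
This is the usual quantile construction, run from both ends of the interval. Set $L_i=\mathbf 1\{V_i<P(L=1)\}$. Set $S_i=\sup\{\alpha:V_i<e(\alpha)\}$ if $L_i=1$, and $S_i=\sup\{\alpha:1-V_i<g(\alpha)\}$ otherwise, with $\sup\emptyset=-\infty$. Right-continuity gives both (8) and the correct law.

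iii. Let $B_k$ be the partial sums of i.i.d. Bernoulli$(r)$ variables, and let $N_0\sim\mathrm{Bin}(n,c_0)$ be independent of them. Define
$$\pi_n(r,c_0)=P\big(B_k+1\le\epsilon(k+1)\text{ for some }N_0\le k\le n\big).$$
A backward recursion on $(k,B_k)$ computes it in $O(n^2)$ operations.

**Theorem 3.4.** *Fix $n$, ε, $c_0\in(0,1]$ and $r\in(\epsilon,1)$.*

1. *For every profile ρ,*
$$\max_{\mathcal D}P_{\mathcal D}\big(c^*\ge c_0,\ R^*\ge\rho(c^*)\big)=P_{\mathcal D_\rho}(c^*\ge c_0).$$
2. *In particular,*
$$\max_{\mathcal D}P_{\mathcal D}(c^*\ge c_0,\ R^*\ge r)=\pi_n(r,c_0)\le\exp\Big(-\frac{nc_0(r-\epsilon)^2}{2r(1-\epsilon)}\Big).$$
3. *For every $\mathcal D$,*
$$\mathbb E\big[c^*(R^*-r)_+\big]\le\frac{\kappa\,r(1-r)}{(n+1)(r-\epsilon)}.$$

*Proof.* For item 1, realize $\mathcal D$ and $\mathcal D_\rho$ from the same $V_i$. Suppose that under $\mathcal D$ we have $c^*=t\ge c_0$ and $R^*\ge\rho(t)$. Then $\alpha^*$ is feasible, and
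$$e^*\ge t\rho(t),\qquad g^*\le t(1-\rho(t)).$$
By (8), the threshold $-t$ under $\mathcal D_\rho$ accepts at most $E^*$ wrong points and at least $K^*$ correct ones. It is therefore feasible, and ICP under $\mathcal D_\rho$ has acceptance rate at least $t$. This proves the upper bound. Equality holds at $\mathcal D_\rho$, where $R^*=\rho(c^*)$ whenever $c^*>0$.

For item 2, take $\rho\equiv r$. The labels $L_i$, listed by increasing $U_i$, are i.i.d. Bernoulli$(r)$ and independent of $N_0=\#\{i:U_i<c_0\}$. As $t$ runs over $[c_0,1]$, the number of accepted points runs over $N_0,\ldots,n$. This gives the equality.

For the exponential bound, put $\Delta=r-\epsilon$ and $\gamma=\Delta/(r(1-\epsilon))$. Then $\gamma\epsilon<1$ and $\mathbb E(L-\epsilon)^2=r(1-\epsilon)(1-\gamma\epsilon)$. For $x\le\gamma\epsilon$ we have $\exp(x)\le1+x+x^2/(2(1-\gamma\epsilon))$. Therefore
$$\mathbb E\exp(-\gamma(L-\epsilon))\le1-d,\qquad d=\frac{\Delta^2}{2r(1-\epsilon)}.$$
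So $\exp(-\gamma(B_k-\epsilon k))$ is a supermartingale, and it is at least 1 at every feasible $k$. The maximal inequality, applied from time $N_0$, gives
$$\pi_n(r,c_0)\le\mathbb E(1-d)^{N_0}=(1-c_0d)^n\le\exp(-nc_0d).$$

For item 3, use (6) with $\theta=r(1-\epsilon)/(\epsilon(1-r))$. For this choice,
$$(1-\epsilon)e^*-\theta\epsilon g^*=\frac{1-\epsilon}{1-r}\,c^*(R^*-r),\qquad\frac\theta{\theta-1}=\frac{r(1-\epsilon)}{r-\epsilon}.\qquad\square$$

**Remark** Items 1 and 2 are equalities, so these confidence levels cannot be improved at any $n$. The next corollary puts the result in the form of (1), without $\log n$ and without the ratio of acceptance rates.

**Corollary 3.5.** *For $\delta_1,\delta_2\in(0,1)$ and $t>0$, let $\ell_j=\log(1/\delta_j)/(nt)$ and*
$$\Delta_1(t)=\sigma\sqrt{2\ell_1}+2\ell_1,\qquad\Delta_2(t)=\sqrt{2\epsilon\ell_2}+\ell_2+\frac1{nt}.$$

1. *Suppose some $\alpha_0$ has $c(\alpha_0)=c_0>0$ and $R(\alpha_0)\le\epsilon-\Delta_2(c_0)$. Then, with probability at least $1-\delta_1-\delta_2$,*
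$$c^*\ge c_0\quad\text{and}\quad R^*\le\epsilon+\Delta_1(c_0).$$
2. *Suppose instead that $R$ is nonincreasing on $\{c>0\}$. Then, with probability at least $1-\delta_1$, either $c^*=0$ or $R^*\le\epsilon+\Delta_1(c^*)$.*

*Proof.* We have $\Delta_1^2\ge2\ell_1(\sigma^2+\Delta_1)\ge2\ell_1(\epsilon+\Delta_1)(1-\epsilon)$. Hence Theorem 3.4 gives
$$P\big(c^*\ge t,\ R^*>\epsilon+\Delta_1(t)\big)\le\delta_1,\tag{9}$$
the event being empty if $\epsilon+\Delta_1(t)\ge1$.

For item 1, consider the variables $(L_i-\epsilon)\mathbf 1\{S_i>\alpha_0\}$. They are at most 1, with mean at most $-c_0\Delta_2$ and second moment at most $c_0\epsilon$. By Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10), with probability at least $1-\delta_2$ their sum is at most
$$nc_0\big(-\Delta_2+\sqrt{2\epsilon\ell_2}+\ell_2\big)=-1.$$
Then $\alpha_0$ is feasible and $c^*\ge c_0$. Combine this with (9).

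For item 2, let $\mathcal A$ be the set of α with $c(\alpha)>0$ and $R(\alpha)>\epsilon+\Delta_1(c(\alpha))$. For $\alpha\in\mathcal A$, monotonicity and (9) give $P(\alpha^*\le\alpha)\le\delta_1$. The event $\{\alpha^*\in\mathcal A\}$ lies in an increasing countable union of such events. □

The coupling also applies to criteria other than (3). Call a criterion on $(E,K)$ *monotone* if it remains satisfied when $E$ decreases or $K$ increases.

**Corollary 3.6.** *Replace (3) in Algorithm 1 by any monotone criterion. For every $r\in(0,1)$,*
$$\max_{\mathcal D}P(R^*\ge r)=P\big((B_k,k-B_k)\text{ satisfies the criterion for some }0\le k\le n\big).$$

*Proof.* The proofs of the equalities in Theorem 3.4 use only the monotonicity of (3). Repeat them and let $c_0\downarrow0$. □

The Clopper–Pearson criterion $P(\mathrm{Bin}(E+K,r)\le E)\le\delta'$ is monotone. The correction needed to scan it over all thresholds can therefore be computed exactly, with no union bound.

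### 3.4 Sharpness of the Constant

**More Notation & Observations:**

i. Fix ε. Let $G=e-\epsilon c$ and $\Gamma_n=\sqrt n\,G^*/\sigma$. Thus $\mathbb E\Gamma_n=\sqrt n\,\bar c(\bar R-\epsilon)/\sigma$.

ii. Let $v(\lambda)=\mathbb E\,v_0(\zeta-\lambda)$. Integration by parts gives, for $\lambda\ne0$,
$$v(\lambda)=\frac{\kappa\Phi(b+\lambda)-b\varphi(b+\lambda)}\lambda+\varphi(b+\lambda)-\lambda\Phi(-b-\lambda).\tag{10}$$
Hence $v(0)=2\varphi(b)=0.5607\ldots$, and $\lambda v(\lambda)\to\kappa$ as $\lambda\to\infty$.

iii. In the representation (8), put
$$\xi_n(x,x')=\frac{\epsilon\big(\#\{V_i>1-x'\}-nx'\big)-(1-\epsilon)\big(\#\{V_i<x\}-nx\big)}{\sigma\sqrt n}.$$
A threshold is feasible exactly when
$$\xi_n(e,g)\ge\frac{\sqrt n\,G}\sigma+\frac{1-\epsilon}{\sigma\sqrt n}.\tag{11}$$
By Donsker's theorem, $\xi_n$ is asymptotically equicontinuous, and $W_n(t)=\xi_n(\epsilon t,(1-\epsilon)t)$ converges weakly to a standard Brownian motion $W$ on $[0,1]$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the norms $\|\xi_n\|_\infty$ are uniformly integrable.

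**Theorem 3.7.** *Fix $\epsilon\in(0,1)$.*

1. *For every real λ, $\sup_{\mathcal D}\mathbb E[\Gamma_n-\lambda c^*]\to v(\lambda)$. In particular,*
$$\sup_{\mathcal D}\bar c(\bar R-\epsilon)\sim2\varphi(b)\,\sigma/\sqrt n.$$
2. *For $t\in(0,1)$, the largest value of $\limsup\mathbb E\Gamma_n$ over sequences of laws with $\bar c\to t$ is*
$$\Psi(t)=\min_{\lambda\in\mathbb R}\big(v(\lambda)+\lambda t\big).$$
3. *The constant κ cannot be lowered in (4), in (5), or in item 3 of Theorem 3.4.*

*Proof.* Item 1 combines Propositions 3.8 and 3.9 below. It implies the upper bound in item 2.

Along the sequence of Proposition 3.9, we have $\bar c\to t_\lambda$ and $\mathbb E\Gamma_n\to v(\lambda)+\lambda t_\lambda$. By item 1, this limit is at most $v(\lambda')+\lambda't_\lambda$ for every $\lambda'$. So it equals $\Psi(t_\lambda)$, and
$$t_\lambda=-v'(\lambda)=\mathbb E\,v_0'(\zeta-\lambda).$$
The function $v_0'$ increases continuously from 0 to 1, since $\kappa\psi'(b)=\kappa+b^2=1$. Hence $t_\lambda$ takes every value in $(0,1)$, which proves item 2.

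For item 3, suppose one of these bounds always holds with $\kappa'\ge0$ in place of κ. By the derivations above, so does (5). For $\lambda>0$ it follows that
$$\mathbb E\Gamma_n\le2\sqrt{\kappa'\bar c}+\frac{\kappa'}{\sigma\sqrt n}\le\lambda\bar c+\frac{\kappa'}\lambda+\frac{\kappa'}{\sigma\sqrt n}.$$
Item 1 gives $\lambda v(\lambda)\le\kappa'$. Letting $\lambda\to\infty$ yields $\kappa\le\kappa'$. □

**Proposition 3.8.** *For every real λ and every sequence of laws, $\limsup\mathbb E(\Gamma_n-\lambda c^*)_+\le v(\lambda)$.*

*Proof.* Let $\alpha'$ be the smallest feasible threshold with $|G|\le n^{-1/4}$, or $\infty$ if there is none. Put $\tau_n=c(\alpha')$. By (11), $\Gamma_n\le\xi_n(e^*,g^*)$, and this also holds when $\alpha^*=\infty$.

If $\alpha^*\ne\alpha'$, then $|\Gamma_n|>n^{1/4}/\sigma$. For large $n$, either $\Gamma_n-\lambda c^*<0$ or $\|\xi_n\|_\infty>n^{1/4}/\sigma$, and the latter has vanishing probability.

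If $\alpha^*=\alpha'$, then $e^*$ and $g^*$ are within $n^{-1/4}$ of $\epsilon\tau_n$ and $(1-\epsilon)\tau_n$. Equicontinuity therefore gives
$$(\Gamma_n-\lambda c^*)_+\le\big(W_n(\tau_n)-\lambda\tau_n\big)_+ +o_P(1).$$
Pass to a subsequence that attains the limit superior and along which $(W_n,\tau_n)$ converges weakly to some $(W,\tau)$. By uniform integrability, it suffices to bound $\mathbb E(W(\tau)-\lambda\tau)_+$.

We show that $1/\tau$ is a stopping time for the time inversion of $W$. Fix $0<u<t<t'\le1$. Let $\mathcal G_n$ record the positions of the $V_i$ in $[\epsilon t,1-(1-\epsilon)t]$, and the side of this interval on which each other $V_i$ lies. It determines $W_n$ on $[t,1]$. For large $n$ it also determines $\max(\tau_n,t')$, because $c>t'$ and $|G|\le n^{-1/4}$ imply $e\ge\epsilon t$ and $g\ge(1-\epsilon)t$.

Given $\mathcal G_n$, the two counts in $W_n(u)$ are independent binomials with success probability $u/t$. Their numbers of trials are the two counts in $W_n(t)$. By the law of large numbers and the central limit theorem, the conditional law of $W_n(u)-(u/t)W_n(t)$ converges in probability to the centered normal law with variance $u(1-u/t)$.

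Let $n\to\infty$ and then $t'\downarrow t$. We find that $W(u)-(u/t)W(t)$ is independent of the pair $\big(W|_{[t,1]},\max(\tau,t)\big)$. For $t=1$ this is immediate.

Now put $x_s=sW(1/s)-\lambda$ for $s\ge1$. Let $\mathcal H_s$ be generated by $W|_{[1/s,1]}$ and $\max(\tau,1/s)$. We have shown that the increments of $x$ after time $s$ are independent of $\mathcal H_s$. By continuity, $x$ is a Brownian motion for $(\mathcal H_{s+})$. The time $T=1/\tau$ is a stopping time for this filtration, since $\{T<s\}\in\mathcal H_s$. As $W(\tau)-\lambda\tau=x_T/T$, Theorem 2.1 gives the bound $\mathbb E\,v_0(x_1)=v(\lambda)$. □

**Proposition 3.9.** *For every real λ there is a sequence of laws along which $\bar c$ converges to a limit $t_\lambda$ and $\liminf\mathbb E[\Gamma_n-\lambda c^*]\ge v(\lambda)$.*

*Proof.* Put $h(t)=\lambda t+b\sqrt t$ and $t_n=1-n^{-1/4}$. Define
$$e_n(t)=\begin{cases}\min\{t,\ \epsilon t+\sigma h(t)/\sqrt n\},&t\le t_n,\\ e_n(t_n)+t-t_n,&t>t_n.\end{cases}$$
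For large $n$, the first piece is increasing and concave, starts at zero, and is at most $t$. So all slopes of $e_n$ lie in $[0,1]$, and $e_n(t)/t$ is a profile. We use its law.

Let $h_n(t)=\sqrt n(e_n(t)-\epsilon t)/\sigma$. On $[0,t_n]$ it differs from $h$ only for $t=O(1/n)$, so $h_n-h\to0$ uniformly there. For large $n$ we also have $h_n\ge h$ on $[t_n,1]$ and $h_n\ge-|\lambda|$ everywhere. Finally, $h_n(1)\to\infty$.

Since $e_n(t)\to\epsilon t$ uniformly, the process $\widetilde W_n(t)=\xi_n(e_n(t),t-e_n(t))$ converges weakly to $W$. By Skorokhod's representation, we may assume almost sure uniform convergence. By (11), $c^*$ is the largest $t$ with
$$\widetilde W_n(t)\ge h_n(t)+\frac{1-\epsilon}{\sigma\sqrt n},$$
or zero if there is none.

Let $\tau=\max\{t\le1:W(t)\ge h(t)\}$. With $x_s=sW(1/s)-\lambda$, the time $T=1/\tau$ is the optimal time of Theorem 2.1. Uniform convergence gives $\limsup c^*\le\tau$.

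By the strong Markov property and the local law of the iterated logarithm, $x_s>b\sqrt s$ at times arbitrarily soon after $T$. So $W>h$ at points just below τ, and each such point is eventually feasible. Hence $c^*\to\tau$ almost surely, and $\bar c\to t_\lambda:=\mathbb E\tau$.

Because $h_n(1)\to\infty$, eventually $0<c^*<1$. The step function
$$\widetilde W_n(t)-h_n(t)=-\frac1{\sigma\sqrt n}\sum_{i:U_i<t}(L_i-\epsilon)$$
has jumps of size at most $1/(\sigma\sqrt n)$, and feasibility fails just after $c^*$. So its value at $c^*$ lies in $[0,2/(\sigma\sqrt n)]$. It follows that $\Gamma_n=h_n(c^*)\to W(\tau)$. Fatou's lemma and Theorem 2.1 now give
$$\liminf\mathbb E[\Gamma_n-\lambda c^*]\ge\mathbb E[x_T/T]=v(\lambda).\qquad\square$$

## 4 NUMERICAL EXAMPLES

The numbers below are evaluations of the formulas; no simulation is involved.

By Theorem 3.7, the worst case of $\bar R-\epsilon$ at acceptance rate $t$ is asymptotically $\Psi(t)/\sqrt t$ standard errors, where one standard error is $\sigma/\sqrt{nt}$. Table 1 lists this factor, computed from (10). It tends to $2\sqrt\kappa=1.085\ldots$ as $t\to0$.

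Table 1: Worst-Case Excess Error in Standard Errors

| λ | −2 | −1 | 0 | 1 | 2 |
|---|---|---|---|---|---|
| Acceptance rate $t$ | 0.95 | 0.76 | 0.44 | 0.18 | 0.07 |
| $\Psi(t)/\sqrt t$ | 0.14 | 0.47 | 0.85 | 1.04 | 1.08 |

For a finite-sample example, take $n=10^4$ and $\epsilon=1\%$. If $\bar c\ge0.8$, then (5) gives $\bar R\le1.13\%$. For comparison, the Hoeffding-type term of Aldirawi et al. (2026) on 100 thresholds is $0.0178$, which corresponds to about $3.2\%$. By (9), the event that $c^*\ge0.8$ and $R^*>1.46\%$ has probability at most $0.01$.

## 5 DISCUSSIONS

ICP can miss its target, but to leading order by at most $1.09$ standard errors on average, however badly the score ranks the errors. The order $n^{-1/2}$ alone would follow from uniform convergence. The exact tail comes from the coupling (8), and the exact constant comes from the fact that calibration is a stopping rule. Bounding the search by a supremum would give $\mathbb E\sup_{t\ge0}(W(t)-\lambda t)=1/(2\lambda)$ in place of $\kappa/\lambda$.

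Our optimality statements concern ICP and, in Corollary 3.6, threshold searches with a monotone criterion. We do not claim that ICP is optimal among all ways of refusing. Theorems 3.1 and 3.4 hold at every sample size, whereas the curve Ψ is asymptotic.
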